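# The cost of following a linear program along a linear modification of its constraint matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many times a linear program with constraint matrix $A+\lambda D$ must be solved to obtain its optimal value on a whole range of $\lambda$, assuming that its optimal solutions are bounded.

If $D$ has rank $\rho$, an adaptive method certifies the value within $\epsilon$ with $O(\epsilon^{-1+1/(\rho+2)})$ solves, whatever the size of the program. Conversely, $\epsilon^{-1+O(\rho^{-1/3})}$ solves are necessary. Under the strong exponential time hypothesis, the same exponent limits every algorithm, even one that only approximates the minimum over $\lambda$.

For the exact value, we perturb the right-hand side and the costs by a random noise of size $\sigma$ and leave $A$ and $D$ arbitrary. With $k$ parameters, the expected number of optimal bases is at most $\sigma^{-3k/2}$ times a polynomial in the size of the program and of its solutions. We prove that the exponent $3k/2$ is optimal.

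Both lower bounds come from one construction: a small linear program in which a modification of bounded rank reads arbitrarily many digits of $\lambda$.

## 1 Introduction

An efficiency, a yield or a line reactance is seldom known exactly, and such quantities usually sit in the constraint matrix of a model. The modeller then wants the optimal value as a function of the uncertain quantity. For a parameter in the right-hand side or in the costs, this function is convex or concave. For a parameter in the matrix, it is neither in general.

The programs considered here are

$$
\mathcal P(\lambda):\qquad o^*(\lambda)=\min\{c^\top x:\ (A+\lambda D)x=b,\ x\ge 0\},\qquad \lambda\in[0,1],
$$

with $m$ constraints, $n\ge2$ variables and $\operatorname{rank}D\le\rho$. We write $A(\lambda)=A+\lambda D$. A dual solution is denoted by $y$, and its reduced costs by $r=c-A(\lambda)^\top y$. A basis $B$, with complement $N$, is *optimal* at $\lambda$ if $A_B(\lambda)$ is invertible and its basic solution and reduced costs are nonnegative. A *solve* returns $o^*(\lambda)$ and an optimal pair $(x,y)$ for one value of $\lambda$.

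Derval et al. (2025) show how to follow one optimal basis cheaply, especially when the rank is low, and they re-solve when this basis stops being optimal. In their experiments, the number of these re-solves decides whether the approach pays off. This paper bounds that number, for both approximate and exact descriptions of $o^*$.

### 1.1 Related work

Freund (1985) and Zuidwijk (2005) give local formulas for $o^*$, and Miftari et al. (2024) compute bounds on it over an interval. Boveroux et al. (2026) prove that minimizing or maximizing $o^*$ is NP-hard, by a reduction from the multiplicative programs of Matsui (1996). These works do not determine how the effort grows with the accuracy.

A convex Lipschitz function is approximated within $\epsilon$ from $O(\epsilon^{-1/2})$ evaluations (Rote 1992). Quadratic programs with one negative eigenvalue can be minimized at the same rate (Vavasis 1992). It is therefore natural to expect this rate whenever $D$ has a low rank. We show that it fails.

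The number of optimal bases can be exponential even when the matrix is fixed (Murty 1980). Michini and Wang (2026) bound the number of critical regions for structured polytopes with parametric costs. Under random perturbation, the number of bases along a line of costs is the shadow size of Spielman and Teng (2004). Huiberts et al. (2023) bound it between orders $\sigma^{-1/2}$ and $\sigma^{-3/2}$. Kelner and Spielman (2006) and Bach et al. (2025) obtain shadow bounds without perturbing the matrix.

In these results the matrix does not depend on the parameter. We borrow from Bach et al. (2025) and Bach and Huiberts (2025) the idea of counting only bases with large primal and dual margins.

### 1.2 Our contribution

- Section 2 builds a program of bounded rank whose solutions are forced to spell out the digits of $\lambda$.
- Section 3 shows that every fixed rank saves a power of $\epsilon$ over the uniform grid, and that this saving necessarily tends to zero as the rank grows.
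- Section 4 bounds the expected number of optimal bases for any fixed number of matrix parameters, with an optimal exponent in the noise level.

Table 1 summarizes the results for one parameter. When the rank is unrestricted, the exponents are exactly $1$ and $3/2$.

**Table 1.** Dependence on the accuracy $\epsilon$ and on the noise $\sigma$.

| | Parameter in $b$ or in $c$: upper bound | Parameter in $A$: upper bound | Parameter in $A$: lower bound |
|---|---|---|---|
| Solves | $\epsilon^{-1/2}$ | $\epsilon^{-1+1/(\rho+2)}$ | $\epsilon^{-1+O(\rho^{-1/3})}$ |
| Optimal bases | $\sigma^{-1}$ | $\sigma^{-3/2}$ | $\sigma^{-3/2+O(\rho^{-1/3})}$ |

## 2 A low-rank modification that reads the digits of $\lambda$

This section constructs a program whose variables describe a guess of the digits of $\lambda$. A wrong guess is penalized by an amount almost as large as the distance between consecutive guesses. The rank does not depend on the number of digits.

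### 2.1 A comparison kernel of bounded rank

We start from a known bound on the approximate rank of the greater-than matrix (Alon et al. 2013).

**Lemma 1.** *For every $\rho\ge4$ there are a power of two $q\ge2$ with $\log q=\Omega(\rho^{1/3})$ and a rational matrix $G$ of rank at most $\rho-2$, indexed by $\Sigma=\{0,\dots,q-1\}$, such that $|G(a,a')-\operatorname{sign}(a'-a)|\le 1/8$ for all $a,a'$.*

Fix such $q$ and $G$, and a number of digits $L\ge3$. Let

$$
\beta=\frac1{8q},\qquad \zeta=\frac1{19},\qquad h=\frac{(\beta\zeta^2)^L}{20},\qquad \theta_\rho=\frac{\log q}{\log(2888\,q)}.
$$

Then

$$
q^L=(20h)^{-\theta_\rho},\qquad \theta_\rho=1-O(\rho^{-1/3}). \tag{1}
$$

A string $s\in\Sigma^L$ encodes the number $\alpha_s=\sum_{i=1}^L\beta^is_i\in[0,1]$. Since

$$
\sum_{i>l}(q-1)\beta^i\le\beta^l/8, \tag{2}
$$

the numbers $\alpha_s$ are in lexicographic order. A function of $s$ is *$w$-local* if it depends on at most $w$ digits.

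The next lemma compares strings of any length in dimension $\rho$. All the digits share the same coordinates, at decreasing scales, and two extra coordinates cancel their interference. This device was suggested by the self-similar vertical curves of the Heisenberg group (Antonelli and Young 2024).

**Lemma 2.** *There are explicit rational maps $p,p':\Sigma^L\to[-1,1]^\rho$ with the following properties.*

1. *Each coordinate of $p$ is a sum of 2-local functions whose sup norms add up to at most $1$.*
2. *For each fixed $t$, we have $p(s)^\top p'(t)=\sum_{l=1}^L\zeta^{2l}K_l(s)$. Each $K_l$ is a convex combination of functions $K$ that depend on $s_l$ and at most one other digit, vanish when $s_l=t_l$, and otherwise satisfy $\frac12\le\operatorname{sign}(t_l-s_l)\,K\le\frac32$.*

The proofs of all lemmas are in Appendix A.

### 2.2 The program

For $3\le w\le L$, let $X_w$ be the following polytope of Sherali and Adams (1990). A point $x\in X_w$ consists of one probability distribution on $\Sigma^I$ for each set $I$ of $w$ positions. Any two of these distributions must have the same marginal on their common positions. For fixed $q$ and $w$, this is a system in standard form of size polynomial in $L$.

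These distributions are the marginals of one signed measure on $\Sigma^L$. To obtain it, read off the Fourier coefficients that involve at most $w$ digits and set the others to zero. Hence $x$ defines a linear functional $E_x$ on sums of $w$-local functions. It satisfies $E_x1=1$ and is nonnegative on every nonnegative $w$-local function.

Given a sum $\varphi$ of $w$-local functions, consider

$$
\begin{aligned}
\min\ & E_x\varphi+\mathbf 1^\top(e^++e^-)\\
\text{s.t. }& \lambda\,E_x[p(s)]-E_x[\alpha_s\,p(s)]=e^+-e^-,\\
& x\in X_w,\qquad e^+,e^-\in\mathbb R^\rho_{\ge0}.
\end{aligned} \tag{3}
$$

This is a program $\mathcal P(\lambda)$ in which $\lambda$ appears in at most $\rho$ rows. At $\lambda=\alpha_t$, the point mass at $t$ is feasible with $e^\pm=0$.

**Theorem 1.** *Let $\lambda\in[0,1]$, and let $\alpha_t$ be a nearest encoded number to $\lambda$. Every feasible solution of (3) satisfies*

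$$
\mathbf 1^\top(e^++e^-)\ \ge\ h\sum_{l=1}^L E_x|s_l-t_l|.
$$

*Proof.* Put $\delta_l=t_l-s_l$ and $\eta=\lambda-\alpha_t$. Since $\|p'(t)\|_\infty\le1$, the left-hand side is at least

$$
E_x\big[(\lambda-\alpha_s)\,p(s)^\top p'(t)\big]=\sum_l\zeta^{2l}\,E_x\Big[\Big(\eta+\sum_i\beta^i\delta_i\Big)K_l\Big]. \tag{4}
$$

If $\delta_l\ne0$, then $\alpha_t-\operatorname{sign}(\delta_l)\beta^l$ is also an encoded number. The choice of $t$ therefore gives $\operatorname{sign}(\delta_l)\,\eta\ge-\beta^l/2$. For each function $K$ in the convex combination that forms $K_l$, we obtain

$$
\begin{aligned}
(\eta+\beta^l\delta_l)K&\ge\tfrac14\beta^l|\delta_l|,\\
\beta^i\delta_iK&\ge-\tfrac32(q-1)\beta^i|\delta_l| &&(i>l),\\
\beta^i\delta_iK&\ge-\tfrac32\beta^i|\delta_i| &&(i<l).
\end{aligned}
$$

Each inequality involves at most three digits, so $E_x$ preserves it. Substitute these bounds in (4). By (2) and $\sum_{j\ge1}\zeta^{2j}=1/360$, the coefficient of $(\beta\zeta^2)^lE_x|\delta_l|$ is at least $\frac14-\frac3{16}-\frac1{240}\ge\frac1{20}$. ∎

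## 3 Approximating $o^*(\lambda)$

This section bounds the number of solves needed for a uniform error $\epsilon\in(0,1)$. Write $D=UV^\top$, where $U$ and $V$ have $\rho$ columns. The program is *normalized* if it is solvable for every $\lambda\in[0,1]$ and all its optimal solutions satisfy

$$
\|V^\top x\|_2\le1,\qquad\|U^\top y\|_2\le1 .
$$

Whenever these two quantities are bounded, rescaling $b$ and $c$ normalizes the program.

### 3.1 First-order expansions across changes of basis

Choose an optimal pair $(x_\lambda,y_\lambda)$ for each $\lambda$, and put

$$
u_\lambda=V^\top x_\lambda,\qquad v_\lambda=-U^\top y_\lambda,\qquad g_\lambda=v_\lambda^\top u_\lambda .
$$

At a nondegenerate basis, $g_\lambda$ is the derivative of $o^*$ (Freund 1985). For any $\lambda$ and $\mu$, dual feasibility gives

$$
o^*(\mu)\ge y_\lambda^\top A(\lambda)x_\mu=o^*(\lambda)-(\lambda-\mu)\,v_\lambda^\top u_\mu .
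$$

For $\mu<\lambda$, the slope $S(\mu,\lambda)=(o^*(\lambda)-o^*(\mu))/(\lambda-\mu)$ thus satisfies

$$
v_\mu^\top u_\lambda\le S(\mu,\lambda)\le v_\lambda^\top u_\mu. \tag{5}
$$

In particular, $o^*$ is 1-Lipschitz, and a uniform grid needs $O(1/\epsilon)$ solves. To do better, we use a later solve that resembles the one at $\mu$ to certify the tangent at $\mu$. The number of basis changes in between plays no role.

**Lemma 3.** *Let $\mu<\lambda\le\nu$ and $|g_\nu-g_\mu|\le\eta$.*

1. *If $\|u_\nu-u_\mu\|_2\le\eta$, then $S(\mu,\lambda)\le g_\mu+3\eta$.*
2. *If $\|v_\nu-v_\mu\|_2\le\eta$, then $S(\mu,\lambda)\ge g_\mu-3\eta$.*

We call $\nu$ a *primal $\eta$-match* of $\mu$ in the first case and a *dual $\eta$-match* in the second.

### 3.2 An adaptive algorithm

Solve at $0$ and $1$, and process dyadic intervals level by level, starting from $[0,1]$. At level $l$, let $\eta_l=2^l\epsilon/3$. An interval $[\mu,\mu+2^{-l}]$ is accepted if $\mu$ has both a primal and a dual $\eta_l$-match among the solved points of $[\mu+2^{-l},1]$. On an accepted interval, output the tangent $o^*(\mu)+g_\mu(\lambda-\mu)$. Otherwise, solve at the midpoint and pass both halves to the next level.

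**Theorem 2.** *On a normalized program, the algorithm approximates $o^*$ within $\epsilon$ on all of $[0,1]$, with at most $2+72\,\epsilon^{-1+1/(\rho+2)}$ solves.*

*Proof.* By Lemma 3, the error on an accepted interval is at most $3\eta_l2^{-l}=\epsilon$. If $\eta_l\ge2$, the right endpoint is a match of both kinds, so the algorithm stops.

Let $\eta_l<2$, and consider the intervals of level $l$ that have no primal match. The vectors $(u_\mu,g_\mu)$ of their left endpoints are more than $\eta_l$ apart in the norm $\max(\|u\|_2,|g|)$, and they lie in its unit ball. By a comparison of volumes, there are at most $(1+2/\eta_l)^{\rho+1}\le(4/\eta_l)^{\rho+1}$ of them. The same holds for dual matches. Level $l$ therefore causes at most

$$
\min\big\{2^l,\ 2\,(12\cdot2^{-l}/\epsilon)^{\rho+1}\big\}
$$

solves. Let $Y=(12/\epsilon)^{(\rho+1)/(\rho+2)}$. The levels with $2^l\le Y$ contribute at most $2Y$, and the others at most $4Y$. ∎

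### 3.3 Lower bounds

A *sampling method* is a deterministic algorithm that knows $A$, $D$ and $b$, and learns about $c$ only through solves. The algorithm above is one. The strong exponential time hypothesis (SETH) states that there is no $a<1$ such that, for every $w$, satisfiability of $w$-CNF formulas with $\nu$ variables is decidable in time $O(2^{a\nu})$ (Impagliazzo and Paturi 2001).

**Theorem 3.** *Fix $\rho\ge4$, and consider normalized programs of rank at most $\rho$.*

1. *A sampling method that approximates $o^*$ within $\epsilon$ needs $\Omega(\epsilon^{-\theta_\rho})$ solves in the worst case.*
2. *Let $\theta<\theta_\rho$. Under SETH, no algorithm approximates $\min_{\lambda\in[0,1]}o^*(\lambda)$ within $\epsilon$ in time $\epsilon^{-\theta}$ times a polynomial in the encoding length of the program.*

*Proof.* In (3), let $U$ select the $\rho$ parametric rows. Their multipliers lie in $[-1,1]$, and so do the entries of $V^\top x=E_xp$. Dividing $b$ and $c$ by $\rho$ normalizes the program and divides its value by $\rho^2$. It therefore suffices to treat (3) with accuracy $h/3$.

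For the first claim, take $w=L$ and $\varphi=0$. Then $x$ is a distribution on $\Sigma^L$, and the program has $\rho+1$ rows. Answer each solve with a basic solution. After fewer than $q^L/(\rho+1)$ solves, some string $t$ has appeared in no support.

Raise the cost of $x_t$ from $0$ to $h$. All the answers remain valid. However, $o^*(\alpha_t)$ was $0$, and by Theorem 1 it is now at least $hx_t+h(1-x_t)=h$. The method thus errs by at least $h/2$ on one of the two programs, and (1) gives the claim.

For the second claim, take a $w$-CNF formula with $\nu$ variables and $w\ge3$. Pack its variables into $L=\lceil\nu/\log_2q\rceil$ digits. Let $\varphi(s)$ be $h$ times the number of clauses violated by $s$. For fixed $w$, program (3) is built in polynomial time, and its rank does not depend on $w$.

If $t$ satisfies the formula, then $o^*(\alpha_t)=0$. Suppose instead that the formula is unsatisfiable. Given $\lambda$, take $t$ as in Theorem 1 and a clause violated by $t$, supported on the positions $I$. The indicator that $s$ violates this clause is at least $1-\sum_{l\in I}|s_l-t_l|$, and this inequality is $w$-local. Theorem 1 then gives $o^*(\lambda)\ge h$.

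An approximation within $h/3$ therefore decides satisfiability. By (1), it would take time $2^{\nu\theta/\theta_\rho}\nu^{O(1)}$ for every fixed $w$, which contradicts SETH. ∎

## 4 The number of optimal bases

This section turns to the exact description of $o^*$. We allow $k$ parameters:

$$
A(\lambda)=A+\sum_{j=1}^k\lambda_jD_j,\qquad\lambda\in[0,1]^k,
$$

where the entries of $A$ and of the $D_j$ lie in $[-1,1]$. Let $d=m+n$ and $\omega=(b,c)\in\mathbb R^d$.

For $0<\sigma\le R$, the program is *$(R,\sigma)$-bounded* if the following holds for every $\lambda$ and every $\omega$ within sup-distance $2\sigma$ of its nominal value: the program is solvable, and all its optimal solutions satisfy $\|x\|_\infty,\|y\|_\infty\le R$. This implies that $A(\lambda)$ has full row rank. Some bound on the solutions is necessary, since scaling up $b$ and $c$ has the same effect as shrinking the noise.

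Put $\tau=\sigma/(3d)$. Let $Q_i$ be the cube of half-width $\sigma+i\tau$ centred at the nominal data. We draw $\omega$ uniformly from $Q_0$, once for all $\lambda$. The matrices are not perturbed.

### 4.1 A fixed matrix

Let $C_B(\lambda)$ be the set of data $\omega$ for which $B$ is optimal at $\lambda$. Let $\pi_I$ be the projection that deletes the coordinates in $I$. Volumes are taken in the target space of the projection. Put

$$
\delta=\frac{\tau}{(k+1)n},\qquad M=1+\frac{6\sqrt{kR\sigma}}{\delta}=O\big(k^{3/2}n^2\sqrt{R/\sigma}\big).
$$

**Lemma 4.** *In an $(R,\sigma)$-bounded program, for every $\lambda$ and every $I$ with $|I|\le k$,*

$$
\sum_B\operatorname{vol}\pi_I\big(C_B(\lambda)\cap Q_2\big)\le 3\,M^{|I|}(2\sigma)^{d-|I|}.
$$

The proof translates each $C_B$ so that the basis acquires margins $\delta$, and then applies a packing argument. It also covers parameters that enter only through a right-hand side $b+F\lambda$. Two bases with margins then satisfy $(\lambda-\lambda')^\top F^\top(y-y')\ge2\delta^2$, and the packing gives the order $\sigma^{-k}$. Costs are symmetric. This is the entry in the first column of Table 1.

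### 4.2 A moving matrix

When the matrix depends on $\lambda$, the sets $C_B(\lambda)$ are deformed and no single translation works. The next lemma trades one parameter for one projection.

**Lemma 5.** *Let $S(t)\subset\mathbb R^{d'}$, for $t$ in an interval, be a family with compact semialgebraic graph. Assume that:*

- *every point of $S(t)$ is within sup-distance $\kappa|t-t'|$ of $S(t')$, for all $t,t'$;*
- *for almost every $t$, almost every line in each coordinate direction meets $S(t)$ in at most $\chi$ intervals.*

*Then, for every $t_0$ in the interval,*

$$
\operatorname{vol}\bigcup_tS(t)\le\operatorname{vol}S(t_0)+2\kappa\chi\sum_{i=1}^{d'}\int\operatorname{vol}\pi_{\{i\}}S(t)\,dt .
$$

We also use two standard facts (Basu et al. 2006). First, a subset of $\mathbb R^k$ defined by $a$ polynomial conditions of degree at most $a$ has $a^{O(k)}$ connected components. Second, if $S'$ is semialgebraic, then $\overline{S'}\cap\ell=\overline{S'\cap\ell}$ for almost every line $\ell$ in a given direction. Indeed, this holds above each open cell of a cylindrical decomposition.

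**Theorem 4.** *In an $(R,\sigma)$-bounded program, the expected number of bases that are optimal for some $\lambda\in[0,1]^k$ is at most*

$$
(kn)^{O(k^2)}\,(R/\sigma)^{3k/2}.
$$

*For $k=1$, it is $O\big(n^4(R/\sigma)^{3/2}\big)$.*

*Proof.* **Localization.** Cut $[0,1]^k$ into $\lceil knR/\tau\rceil^k$ equal cubes, and fix one of them, $\Lambda$. Discard the sets $B$ for which $\det A_B(\lambda)$ vanishes identically. Choose $\lambda^0\in\Lambda$ at which all the other determinants are nonzero. Define

$$
T_\lambda(x,y,r)=\big(A(\lambda)x,\ A(\lambda)^\top y+r\big).
$$

If $\|x\|_\infty,\|y\|_\infty\le R$, this point moves with sup-norm speed at most $\kappa=nR$ in each $\lambda_j$. It thus moves by at most $\tau$ over $\Lambda$.

Let $Z_B$ be the polytope of the triples $(x,y,r)$ such that

$$
x,r\ge0,\quad x_N=0,\quad r_B=0,\quad \|x\|_\infty,\|y\|_\infty\le R,\quad T_{\lambda^0}(x,y,r)\in Q_1 .
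$$

If $B$ is optimal at $\lambda\in\Lambda$ for data $\omega\in Q_0$, then $\omega\in T_\lambda Z_B$. Hence

$$
\Pr[B\text{ is optimal somewhere in }\Lambda]\le(2\sigma)^{-d}\operatorname{vol}\bigcup_{\lambda\in\Lambda}T_\lambda Z_B. \tag{6}
$$

Conversely, $T_\lambda Z_B\subseteq C_B(\lambda)\cap Q_2$ whenever $\lambda\in\Lambda$ and $A_B(\lambda)$ is invertible.

**Intersections with lines.** For $j=1,\dots,k$, we will apply Lemma 5 with $t_0=\lambda_j^0$ to families

$$
S(\lambda_j)=\pi_I\bigcup_{\lambda_{j+1},\dots,\lambda_k}T_\lambda Z_B,\qquad |I|\le j-1 .
$$

Each earlier parameter is either fixed at its value in $\lambda^0$ or is an integration variable. These families have compact semialgebraic graphs and satisfy the speed assumption.

For almost all values of $\lambda_j$ and of the integration variables, $\det A_B$ does not vanish identically in the remaining parameters. Then $S(\lambda_j)$ is the closure of the set $S'$ obtained by keeping only the $\lambda$ with $A_B(\lambda)$ invertible. For such $\lambda$, the map $T_\lambda$ is invertible in the variables $(x_B,y,r_N)$. By Cramer's rule, membership of $\omega$ in $T_\lambda Z_B$ is expressed by $O(n)$ polynomial conditions of degree $O(n)$.

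The intersection of $S'$ with a line is thus the projection of a set in at most $k$ variables. These are the position on the line, the $|I|$ deleted coordinates and the $k-j$ remaining parameters. The two facts above give $\chi=(kn)^{O(k)}$. For $k=1$, the sets are convex and $\chi=1$.

**Elimination of the parameters.** In the bound of Lemma 5, one term fixes $\lambda_j=\lambda_j^0$. Each other term averages over $\lambda_j$, deletes one coordinate and carries a factor at most $2\chi\tau$. After $k$ steps,

$$
\operatorname{vol}\bigcup_{\lambda\in\Lambda}T_\lambda Z_B\le\sum_{J\subseteq\{1,\dots,k\}}\ \sum_I\ (2\chi\tau)^{|J|}\ \operatorname*{avg}_{\lambda\in\Lambda_J}\operatorname{vol}\pi_IT_\lambda Z_B .
$$

Here $I$ ranges over the sequences of $|J|$ distinct coordinates, and $\Lambda_J$ is the slice of $\Lambda$ through $\lambda^0$ with free coordinates $J$.

Almost everywhere on $\Lambda_J$, all the matrices $A_B(\lambda)$ are invertible. We can therefore sum over $B$ with Lemma 4. By (6), the expected number of bases optimal in $\Lambda$ is at most

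$$
3\sum_J(d\chi\tau M/\sigma)^{|J|}\le3(1+\chi M)^k .
$$

There are $O(kn^2R/\sigma)^k$ cubes, which gives both bounds. ∎

For $k=1$, the signs of the determinant, the basic variables and the reduced costs of a basis are determined by $n+1$ polynomials of degree at most $m+1$. Each basis is thus optimal on $O(n^2)$ intervals. Up to this factor, Theorem 4 bounds the expected number of re-solves in the sweep of Derval et al. (2025), however fine the grid is.

### 4.3 Optimality of the exponent

The parity of the last digit in (3) switches $q^L-1$ times as $\lambda$ increases. We feed this parity into a chain of folding constraints, so that each switch costs about $\sigma^{-1/2}$ changes of basis. Such chains go back to Klee and Minty (1972) and Ben-Tal and Nemirovski (2001).

Fix $\rho\ge4$, let $\sigma$ be small, and put $\ell=\log_2(1/\sigma)$. Choose $L$ and $J$ as large as possible subject to

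$$
h\ge\sigma\ell^{C},\qquad4^{-J}\ge\sigma,
$$

where $C$ is a sufficiently large constant. Take (3) with $w=3$ and $\varphi=0$, and write the equations of $X_3$ with orthonormal rows. Evaluate each local function on one fixed distribution whose positions contain its digits.

Let $z_0$ denote the affine function $1+E_x[s_L\bmod 2]$. For $j=1,\dots,J$, add variables $z_j,f_j^+,f_j^-\ge0$ and the two rows

$$
z_j=1\pm\tfrac12\big(z_{j-1}-1-2\cdot4^{-j}\big)+f_j^\pm. \tag{7}
$$

Give $z_j$ the cost $\gamma(J+1-j)$, where $\gamma=h/(10J)$. The resulting program has size $\ell^{O(1)}$, rank at most $\rho$ and matrix entries in $[-1,1]$.

**Lemma 6.** *Change each entry of $b$ and $c$ in this program by at most $\sigma$. For small $\sigma$ and every $\lambda\in[0,1]$:*

1. *the program is solvable, and all its primal and dual optimal solutions are bounded by $\ell^{O(1)}$;*
2. *every optimal solution satisfies $f_j^+f_j^-=0$ for all $j$;*
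3. *if $\lambda=\alpha_t$, every optimal solution satisfies $|z_0-1-(t_L\bmod2)|\le1/10$.*

**Theorem 5.** *Fix $k\ge1$ and $\rho\ge4$. For every small $\sigma$, there is an $(R,\sigma)$-bounded program with $\operatorname{rank}D_j\le\rho$ and $n,R\le(\log1/\sigma)^{O(1)}$ that has at least*

$$
\sigma^{-k(1/2+\theta_\rho)}\big/(\log1/\sigma)^{O(1)}
$$

*optimal bases for every $\omega\in Q_0$. Consequently, no bound of the form $(nR)^{O(1)}\sigma^{-a}$ with $a<3k/2$ can replace that of Theorem 4.*

*Proof.* The optimal bases of a direct sum are the products of those of its summands. Giving each summand its own parameter, we may assume $k=1$. We count bases in the program of Lemma 6. Applying the count with $2\sigma$ in place of $\sigma$ then gives the statement.

**Patterns confine $z_0$.** Fix the perturbation. A solution *follows* a pattern $\pi\in\{+,-\}^J$ if $f_j^{\pi_j}=0$ for all $j$. Let $I_\pi$ be the set of values of $z_0$ for which the perturbed rows (7) have a nonnegative solution following $\pi$. This set is an interval, and it does not depend on $\lambda$.

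Without perturbation, such a solution with $z_0\in[1,2]$ has $z_j\in[1,1+4^{-j}]$, by induction. Each level halves the previous error and adds at most $\sigma$, so the perturbed $z_J$ lies in an interval of length $4^{-J}+4\sigma\le5\cdot4^{-J}$. Along a fixed pattern, $z_J$ is affine in $z_0$ with slope $\pm2^{-J}$. Hence

$$
\operatorname{length}\big(I_\pi\cap[1,2]\big)\le5\cdot2^{-J}. \tag{8}
$$

**Every gap visits many patterns.** Choose at least $2^J/22$ *targets* in $[5/4,7/4]$, spaced $11\cdot2^{-J}$ apart. A *gap* is a closed interval between two consecutive numbers $\alpha_t$. Since $q$ is even, the last digits at its two ends have opposite parities.

Over a gap, the optimal solutions form nonempty convex sets. Their graph is compact, by part 1 of Lemma 6 and the optimality conditions, and it is therefore connected. By part 3, each target is the value of $z_0$ at some optimal solution over the gap. By part 2, this solution follows a pattern $\pi$.

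The optimal solutions that follow $\pi$ at the same $\lambda$ form a bounded face. Choose a vertex of this face and an optimal basis for this vertex.

**Counting.** For each basis, cut $[0,1]$ into $O(n^2)$ points and open intervals on which its optimality and the zero set of its basic solution are constant. Call a basis together with one of these sets a *piece*. We have assigned a piece to each pair of a gap and a target.

This assignment is injective. On the assigned piece, the basic solution is optimal and follows $\pi$ throughout. By (8), its $z_0$ stays within $5\cdot2^{-J}$ of the target, which determines the target. By part 3 of Lemma 6, the piece contains no $\alpha_t$, which determines the gap.

There are thus $\Omega(q^L2^J/n^2)$ optimal bases. By (1) and the choice of $L$ and $J$, this is at least $\sigma^{-\theta_\rho-1/2}/\ell^{O(1)}$. The last claim follows because $\theta_\rho\to1$. ∎

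## 5 Conclusion

Moving a parameter from the right-hand side to the constraint matrix raises the exponent of the number of solves from $1/2$ to $1$. It raises the exponent of the number of bases under noise from at most $1$ to $3/2$. Both exponents are optimal, and modifications of bounded rank come arbitrarily close to them. A low rank thus makes each basis cheap to follow, but its effect on the worst-case number of re-solves is limited.

The exact exponents for a given rank remain open. For approximation, the saving over the uniform grid lies between $1/(\rho+2)$ and $O(\rho^{-1/3})$. Our construction exceeds the convex rate only when $q>2888$, so it does not settle the small ranks that are common in applications.

## Appendix A: Proofs

**Proof of Lemma 1.** Let $q=2^j$, and write each digit with $j$ bits. Index coordinates by the bit strings $\pi$ of length less than $j$. Let $\phi_a$ indicate the $\pi$ such that $a$ begins with $\pi0$, and let $\psi_a$ indicate those such that $a$ begins with $\pi1$. Then $\phi_a^\top\psi_{a'}$ is $1$ if $a<a'$ and $0$ otherwise. All squared norms are at most $j$.

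By Johnson and Lindenstrauss (1984), the squared norms of $H$ vectors can be preserved within a factor $1\pm\eta$ by a linear map into dimension $O(\eta^{-2}\log H)$. Apply this to the vectors $\phi_a\pm\psi_{a'}$ with $\eta=1/(20j)$. By polarization, the inner products are preserved within $1/20$, in dimension $O(j^3)$.

Approximate the images by rational vectors, form the matrix of their inner products and subtract its transpose. This gives $G$ of rank $O(j^3)$. For small $\rho$, take $q=2$ and the exact sign matrix. ∎

**Proof of Lemma 2.** Among the square submatrices of $G$ of order $\operatorname{rank}G$, choose one with the largest absolute determinant. By Cramer's rule, every column of $G$ is a combination of the corresponding columns with coefficients in $[-1,1]$. Thus $G(a,a')=\xi_a^\top\xi'_{a'}$, with rational vectors in $\mathbb R^{\rho-2}$ satisfying $\|\xi_a\|_\infty\le9/8$ and $\|\xi'_a\|_\infty\le1$. Put

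$$
p(s)=\Big(\sum_i\zeta^i\xi_{s_i},\ \ -\sum_{j<i}\zeta^{i+j}G(s_i,s_j),\ \ 1\Big),
$$

$$
p'(t)=\Big(\sum_j\zeta^j\xi'_{t_j},\ \ 1,\ \ -\sum_{i\le j}\zeta^{i+j}G(t_i,t_j)\Big).
$$

The norm bounds follow from $\sum_{i\ge1}\zeta^i=1/18$. Grouping the terms of $p(s)^\top p'(t)$ by $l=\min(i,j)$ gives

$$
K_l=H_l+\sum_{j>l}\zeta^{j-l}H_{lj},
$$

where

$$
H_l=G(s_l,t_l)-G(t_l,t_l),\qquad H_{lj}=G(s_l,t_j)-G(t_l,t_j)+G(s_j,t_l)-G(s_j,s_l).
$$

Both $H_l$ and $H_{lj}$ vanish when $s_l=t_l$. Moreover, $|H_l-\operatorname{sign}(t_l-s_l)|\le1/4$ and $|H_{lj}|/18\le1/4$. The function $K_l$ is the convex combination of the functions $H_l+H_{lj}/18$, with weights $18\zeta^{j-l}$, and of $H_l$, with the remaining weight. ∎

**Proof of Lemma 3.** In the first case, if $\lambda<\nu$, inequality (5) gives

$$
S(\lambda,\nu)\ge v_\lambda^\top u_\nu\ge v_\lambda^\top u_\mu-\eta\ge S(\mu,\lambda)-\eta .
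$$

The slope $S(\mu,\nu)$ is a convex combination of $S(\mu,\lambda)$ and $S(\lambda,\nu)$. Hence $S(\mu,\lambda)\le S(\mu,\nu)+\eta$, which also holds when $\lambda=\nu$. Finally,

$$
S(\mu,\nu)\le v_\nu^\top u_\mu\le g_\nu+\eta\le g_\mu+2\eta .
$$

In the second case, $S(\lambda,\nu)\le v_\nu^\top u_\lambda\le S(\mu,\lambda)+\eta$. Therefore $S(\mu,\lambda)\ge S(\mu,\nu)-\eta\ge v_\mu^\top u_\nu-\eta\ge g_\mu-3\eta$. ∎

**Proof of Lemma 4.** Translate $C_B(\lambda)\cap Q_2$ by $\delta\,(A_B(\lambda)\mathbf 1,\ \mathbf 1_N)$, where $\mathbf 1_N\in\mathbb R^n$ indicates $N$. This preserves the volumes of its projections. The translate lies in $Q_3$. At each of its points, $B$ is optimal with $x_B\ge\delta$ and $r_N\ge\delta$.

Take points $\omega,\omega'$ in the translates of two different bases, and write $\xi=(y,-x)$ for the associated solutions. The equations $b=A(\lambda)x$ and $c=A(\lambda)^\top y+r$ give

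$$
(\omega-\omega')^\top(\xi-\xi')=-(x-x')^\top(r-r')=x^\top r'+x'^\top r\ge2\delta^2 .
$$

Suppose that $\pi_I\omega=\pi_I\omega'$. Following Minty (1962), associate with each point the vector

$$
\sqrt{R/\sigma}\ \omega_I+\sqrt{\sigma/R}\ \xi_I\ \in\mathbb R^I .
$$

Since $\|a+a'\|_2^2\ge4a^\top a'$, the two vectors are at distance at least $\sqrt8\,\delta$. All such vectors lie in one cube of side $6\sqrt{R\sigma}$, and a subcube of side $\delta/\sqrt k$ contains at most one of them.

Each fibre of $\pi_I$ therefore meets at most $M^{|I|}$ translates. The claim follows from

$$
\operatorname{vol}\pi_IQ_3=\big(2\sigma(1+1/d)\big)^{d-|I|}\le3(2\sigma)^{d-|I|}.\qquad∎
$$

**Proof of Lemma 5.** Treat the two sides of $t_0$ separately, and assume $t\ge t_0$. On $W=\bigcup_tS(t)\setminus S(t_0)$, define the arrival time

$$
\Theta(\omega)=\min\{t:\omega\in S(t)\}.
$$

This function is semialgebraic, so it is $C^1$ on an open subset $W'$ of full measure in $W$.

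Let $\omega\in W'$ and let $\eta>0$ be small. Some point of $S(\Theta(\omega)-\eta)$ lies within sup-distance $\kappa\eta$ of $\omega$. Hence $\|\nabla\Theta(\omega)\|_1\ge1/\kappa$, and

$$
\operatorname{vol}W\le\kappa\sum_i\int_{W'}|\partial_i\Theta| .
$$

On a line in direction $i$, the integral of $|\partial_i\Theta|$ equals the integral over $t$ of the number of points with $\Theta=t$ and $\partial_i\Theta\ne0$. Such a point belongs to $S(t)$, whereas the nearby points on one side of it do not. It is therefore an endpoint of the intersection of the line with $S(t)$.

For almost every line and $t$, there are at most $2\chi$ such endpoints, and there are none if the line misses $S(t)$. Fubini's theorem gives the claim. ∎

**Proof of Lemma 6.** Below, $H$ denotes bounds of the form $\ell^{O(1)}$ whose exponents do not depend on $C$. We use $L,J\le\ell$, and $\gamma>6\sigma$ for large $C$.

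*Feasible points.* The rows of $X_3$ are orthonormal. Every other row has a variable, $e_i^+$ or $f_j^\pm$, that appears only in that row, with coefficient $\pm1$. Thus $A(\lambda)$ has a right inverse of norm at most $H$.

The uniform distributions, with $z_j=3$ for $j\ge1$ and suitable slacks, give a nominally feasible point with all entries in $[q^{-3},3]$. Correcting it with the right inverse gives, for each perturbed $b$, a feasible point $\xi^0$ with entries in $[q^{-3}/2,4]$.

It follows that a bounded feasible point for the nominal right-hand side is within $H\sigma$ of a feasible point for the perturbed one, and conversely. Indeed, one corrects it with the right inverse and then mixes it with the appropriate $\xi^0$ to restore nonnegativity.

*Solvability.* Along a recession direction, the part $x$ is zero, and the increments of $f_j^\pm$ add up to twice that of $z_j$. The perturbed costs of $e^\pm$ are positive and $\gamma>3\sigma$, so the cost of the direction is nonnegative. An optimum therefore exists.

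*Part 2.* Suppose that $f_j^+,f_j^->0$. Adding the two rows (7) shows that $z_j\ge1-\sigma$. Decrease $z_j$ by a small $\eta$, increase $z_i$ by $2^{j-i}\eta$ for every $i>j$, and adjust the slacks. Only the slacks of level $j$ decrease, so the point stays feasible.

The nominal cost falls by at least $\gamma\eta$, because

$$
\sum_{i>j}2^{j-i}(J+1-i)\le J-j .
$$

The move has 1-norm at most $6\eta$, so the perturbed cost also falls. This contradicts optimality.

*Part 1.* At an optimum $\xi$, the entries of each distribution are nonnegative and sum to at most $1+H\sigma$. Also $e_i^+e_i^-=0$, and part 2 bounds the variables of (7). Thus $\xi$ is bounded.

For an optimal dual solution, $r^\top\xi^0=c^\top(\xi^0-\xi)\le H$. This bounds $r$, and the right inverse then bounds $y$.

*Part 3.* Let $\lambda=\alpha_t$ and $C_0=\gamma\sum_j(J+1-j)$. Take the point mass at $t$, with $e^\pm=0$ and one row of (7) tight at each level. It is nominally feasible, with cost at most

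$$
C_0+\gamma J\sum_j4^{-j}\le C_0+h/30 .
$$

By Theorem 1, every nominally feasible point has nominal cost at least

$$
C_0+h\,|z_0-1-(t_L\bmod2)| .
$$

Now move the point mass solution to a perturbed feasible point, and move the perturbed optimum to a nominally feasible point. Each move has length at most $H\sigma$. Comparing costs shows that the perturbed optimum satisfies

$$
|z_0-1-(t_L\bmod2)|\le\frac1{30}+\frac{H\sigma}{h}.
$$

Since $h\ge\sigma\ell^C$, this is at most $1/10$ when $C$ is large enough. ∎
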